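# The Sharp Exponent of Stable Recovery for Low-Density Sensing Matrices on Almost All Regular Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sensing matrix should have few nonzero entries, compress strongly, and recover signals with many significant coordinates. We determine the trade-off among these requirements for almost all regular patterns of nonzero entries. Fix a column weight $\omega\ge3$ and a row weight $b>\omega$, and put $\alpha=\log(\omega-1)/\log((\omega-1)(b-1))$. For almost every such pattern with $t$ columns, the binary matrix gives $\ell_2/\ell_1$ recovery of order $t^{2\alpha-o(1)}$. No real matrix on the same pattern exceeds order $t^{2\alpha+o(1)}$, whatever its entries and whatever the decoder. We also find the exponent of the $\ell_p$-distortion of the kernel for every $p>1$. The upper bound comes from a deterministic inequality that places no restriction on the sizes of the entries. It also applies to random patterns of growing weight and to a family of patterns from singular linear spaces.

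**Key–Words:** Compressed sensing matrices, Binary matrices, Tanner graphs, Non-backtracking walks, Matrix scaling, Euclidean sections.

## 1 Introduction

Compressed sensing [1, 2] replaces a signal $x\in\mathbb R^t$ by the measurement vector $\Phi x$, where $\Phi$ is an $s\times t$ matrix with $s<t$. Signals are seldom exactly sparse, so recovery has to be stable. Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the vectors with at most $k$ nonzero entries.

**Definition 1.** [3] The matrix $\Phi$ gives *$\ell_2/\ell_1$ recovery of order $k$* with constant $C_0$ if some decoder $\mathcal D$ satisfies
$$\|x-\mathcal D(\Phi x)\|_2\le C_0\,\sigma_k(x)/\sqrt k\qquad\text{for all }x\in\mathbb R^t. \tag{1}$$

This is the guarantee usually derived from the restricted isometry property (RIP). Unlike the RIP, it depends only on the kernel.

**Definition 2.** For $1<p\le\infty$, let
$$\gamma_p(\Phi)=\min\{\|x\|_1/\|x\|_p:\ \Phi x=0,\ x\ne0\}.$$
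The *$\ell_p$-distortion* of the kernel is $t^{1-1/p}/\gamma_p(\Phi)$.

Clearly $\gamma_p\le\min\{\gamma_\infty,t^{1-1/p}\}$, and deleting columns cannot decrease $\gamma_p$.

**Lemma 3.** [4] *If (1) holds, then $k\le C_0^2\gamma_2(\Phi)^2$. If $k\le\gamma_2(\Phi)^2/16$, then $\ell_1$-minimization satisfies (1) with $C_0=1$.*

Thus the best order of recovery is $\gamma_2(\Phi)^2$, up to a constant factor. For Gaussian matrices with $t\ge2s$ it is of order $s/\log(t/s)$, which is best possible [3].

Gaussian matrices are dense. DeVore [5] constructed binary sensing matrices from polynomials. Liu and Jie [6] constructed others from singular linear spaces, and compared the two families by density, compression ratio and order of recovery. Their comparison raises the question studied here: how large can the order be when the other two quantities are given, and can real weights improve on zeros and ones? Lower bounds on the density of RIP matrices [7] do not answer it, because row operations can destroy the RIP without changing the kernel.

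Guruswami, Lee and Wigderson [8] asked whether a matrix with bounded or polylogarithmic row weight can have a kernel of proportional dimension and bounded $\ell_2$-distortion. The closest earlier work is by Guruswami, Manohar and Mosheiff [9]. For a random regular pattern with *random signs*, they showed that the distortion is at least $t^{\Omega(\log(b/\omega)/\log b)}$. They gave a converse up to constants in the exponent when $\omega\ge9$. They also proved bounded $\ell_p$-distortion for $p<2$ when the weights are large enough. Huang, Rudelson and Tikhomirov [10] allow general entries of bounded average size, but study a different quantity, the least singular value of a random set of columns.

In this paper we find the exponent, and we allow arbitrary real entries chosen after the pattern is known. For fixed $b>\omega\ge3$ put
$$D=(\omega-1)(b-1),\qquad \alpha=\frac{\log(\omega-1)}{\log D}.$$
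For almost every pattern with $\omega$ positions per column and $b$ per row, we prove
$$\sup_\Phi\gamma_p(\Phi)=t^{\min\{\alpha,\,1-1/p\}+o(1)}, \tag{2}$$
where $\Phi$ ranges over all real matrices on the pattern. The binary matrix attains this exponent. We do not give an explicit pattern attaining (2), and we do not decide the question of [8] for arbitrary patterns.

Several ideas are borrowed. Growth of $\ell_1$ mass along a tree is familiar from linear programming decoding (see [11]), and approximate kernel vectors on trees appear in [8, 9]. Matrix scaling was used in [12] to obtain rank bounds valid for all weights. Our scaling maximizes the Bethe function of [13]. The matrix $H(\zeta)$ below is the weighted Ihara–Bass matrix [14], a form of which was applied to least singular values in [15].

## 2 Tanner graphs

In this section we introduce the graphs attached to sensing matrices and prove several lemmas.

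A *pattern* is a bipartite graph whose two vertex classes are called rows and columns. A matrix is *on* the pattern if it vanishes outside the edges. The *Tanner graph* of a matrix is the pattern of its nonzero entries. A pattern is *$(\omega,b)$-regular* if its columns have degree $\omega$ and its rows have degree $b$; then $t/s=b/\omega$.

Throughout, a *walk* is a non-backtracking walk: it never reverses its previous step. A statement holds for *almost every* pattern if the proportion of patterns satisfying it tends to $1$ as $t\to\infty$.

**Lemma 4.** *Fix $b>\omega\ge3$, an integer $n\ge1$ and $\varepsilon\in(0,1)$. Put $h=\lfloor\frac15\log_bt\rfloor$ and $r=\lfloor(1-\varepsilon)\log_Dt\rfloor$. There are constants $c,C>0$ such that almost every $(\omega,b)$-regular pattern has the following properties.*

*(a) Every set of $u\le ct$ vertices spans at most $(1+1/n)u$ edges.*

*(b) Only $o(t)$ vertices lie on cycles of length at most $h$.*

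*(c) Any two vertices are joined by at most $(\log t)^C$ walks of length at most $2r+1$.*

*Proof.* Match the column half-edges to the row half-edges uniformly at random. The graph is simple with probability bounded away from zero, and is then uniform [16]. So it suffices to work in this model.

(a) Choose the set, then choose more than $(1+1/n)u$ of its column half-edges to be matched inside it. For $bu\le t$, the probability of a violation of size $u$ is at most
$$(2et/u)^u\,2^{bu}\,(bu/t)^{(1+1/n)u}=\big(C_1(u/t)^{1/n}\big)^u.$$
For small $c$, the sum over $1\le u\le ct$ is $o(1)$.

(b) We use the standard exploration argument [17]. Expose the $O(b^h)$ edges reachable in $h$ steps from a vertex. Each closes a cycle with conditional probability $O(b^h/t)$. The probability of a cycle is therefore $O(b^{2h}/t)=o(1)$, and Markov's inequality gives (b).

The probability that two edges close cycles is $O(b^{4h}/t^2)=o(1/t)$. So we may assume that each explored ball has at most one cycle. Then at most two walks have given endpoints and a given length not exceeding $h$.

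(c) Put $\ell=2r+1$. There are $O(t^{1-\varepsilon})$ walks of length at most $\ell$ from any vertex. An *ear* of a subgraph is a walk of length at most $\ell$ that starts in the subgraph, uses new edges, and ends on first reaching a vertex of the subgraph or one of its own earlier vertices.

Consider a path of length at most $\ell$ followed by $K=\lceil3/\varepsilon\rceil$ successive ears. The path has $O(t^2)$ descriptions. Each ear has $O(\ell t^{1-\varepsilon})$ descriptions by its starting point and the half-edges by which it leaves each vertex. Its last edge reaches a visited vertex with conditional probability $O(\ell/t)$. The expected number of these structures is thus $O(t^2(\ell^2t^{-\varepsilon})^K)=o(1)$. Assume there are none.

Let $F$ be the union of the walks of length at most $\ell$ from $v$ to $v'$. It can be built from a shortest such walk by adding ears: follow any walk from its first missing edge until it meets a visited vertex. Hence $F$ has $O(\ell)$ vertices.

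Cut each walk from $v$ to $v'$ into $O(1)$ pieces of length $h$ and a shorter last piece. There are $O(\ell)$ choices for its length and for each cutting point, and then at most two choices for each piece. This proves (c). □

**Lemma 5.** *Suppose every vertex set $U$ of a graph spans at most $(1+1/n)|U|$ edges. Then there are $n+1$ partial orientations such that each edge is oriented in exactly $n$ of them, and in each of them every vertex has at most one incoming edge.*

*Proof.* By Hall's theorem, $n$ copies of each edge can be assigned to its endpoints so that no vertex receives more than $n+1$ copies. This defines a bipartite multigraph between edges and vertices, of maximum degree at most $n+1$. By König's edge-colouring theorem it splits into $n+1$ matchings. In each matching, orient every matched edge towards its partner. □

We now turn to arbitrary real entries. For the rest of this section let $0<\kappa<1$ and $0<\beta\le1-\kappa$. Call a matrix *$\beta$-balanced* if its nonzero entries have the form
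$$a_e=\pm\sqrt{\pi_e(1-\pi_e)},$$
where the numbers $\pi_e>0$ have sum $1$ in each row and sum at most $\beta$ in each column.

**Lemma 6.** *Let $\Phi$ be a real $s\times t$ matrix with no zero column, and let $s\le(1-\kappa)\beta t$. There is a nonempty set $J$ of columns such that the submatrix $\Phi_J$, with its zero rows removed, has at most $(1-\kappa)\beta|J|$ rows and has a $\beta$-balanced scaling $U\Phi_JV$. Here $U,V$ are positive diagonal matrices, all diagonal entries of $V$ are at most $1$, and at least $\kappa|J|$ of them equal $1$.*

*Proof.* Let $N(J)$ be the set of rows adjacent to $J$. Choose $J\neq\emptyset$ minimizing $\beta_0=|N(J)|/|J|$. Then $\beta_0\le(1-\kappa)\beta$.

For $X\subseteq N(J)$, let $J_X$ be the set of columns of $J$ adjacent to $X$. Minimality applied to $J\setminus J_X$ gives
$$|N(J)|-|X|\ge\beta_0(|J|-|J_X|),$$
that is, $|X|\le\beta_0|J_X|$. By the max-flow min-cut theorem, there are nonnegative edge weights with row sums $1$ and column sums at most $\beta_0$.

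Consider the polytope of nonnegative edge weights with row sums $1$ and column sums at most $\beta$. Since $\beta_0<\beta$, it contains a strictly positive point. Writing $\phi_e$ for the entries of $\Phi_J$, maximize on it the function
$$\sum_e\big(\pi_e\log\phi_e^2-\pi_e\log\pi_e+(1-\pi_e)\log(1-\pi_e)\big).$$
A maximizer is strictly positive, because $-\pi\log\pi$ has infinite slope at $0$ and all coordinates are at most $\beta<1$. The constraints are linear, so Lagrange multipliers exist:
$$\log\frac{\phi_e^2}{\pi_e(1-\pi_e)}=\xi_u+\eta_j\qquad\text{for each edge }e=(u,j).$$
Here $\eta_j\ge0$, and $\eta_j=0$ unless column $j$ has sum $\beta$. At most $|N(J)|/\beta\le(1-\kappa)|J|$ columns have sum $\beta$. Take $U_{uu}=\exp(-\xi_u/2)$ and $V_{jj}=\exp(-\eta_j/2)$. □

In the next two lemmas, $A$ is a $\beta$-balanced $s\times t$ matrix with at most $\omega$ nonzero entries per column, where $\omega\ge2$. Put
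$$\lambda=\frac{\beta(\omega-1)}{\omega-\beta}<\beta,\qquad w_e=\frac{a_e}{1-\pi_e},\qquad\text{so that}\quad w_e^2=\frac{\pi_e}{1-\pi_e}. \tag{3}$$
Give a step along $e$ the weight $w_e$ if it goes from a column to a row, and $-w_e$ otherwise. Write $w_{v\to z}$ for the weight of a step, and $w(W)$ for the product of the weights along a walk $W$.

The next lemma is the source of the sharp exponent. Its concavity step shows that equal weights are the extreme case.

**Lemma 7.** *For $\ell\ge1$, the sum $T_\ell$ of $w(W)^2$ over all walks of length $\ell$ satisfies*
$$T_\ell\le(2s/\kappa)\,\lambda^{\lfloor(\ell-1)/2\rfloor}. \tag{4}$$
*For $i\ge1$, the sum of $|w(W)|$ over walks of length $2i$ starting at columns is at most $t\omega(\omega-1)^{i-1}$.*

*Proof.* Define two symmetric nonnegative matrices indexed by edges. Put $R_{ee'}=|w_ew_{e'}|$ if $e\ne e'$ share a row, and $K_{ee'}=|w_ew_{e'}|$ if $e\ne e'$ share a column. All other entries are zero.

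Both matrices are block diagonal. The quadratic form of a block is $(\sum|w_e|f_e)^2-\sum w_e^2f_e^2$. By Cauchy–Schwarz, its largest eigenvalue, which is its norm, is at most $\theta>0$ provided that
$$\sum_e\frac{w_e^2}{\theta+w_e^2}=\sum_e\frac{\pi_e}{\theta+(1-\theta)\pi_e}\le1.$$
For a row this holds with $\theta=1$. For a column take $\theta=\lambda$. The summand is then increasing and concave in $\pi_e$, and vanishes at $0$. So the sum is at most
$$\frac{\beta}{\lambda+(1-\lambda)\beta/\omega}=1.$$
Hence $\|R\|\le1$ and $\|K\|\le\lambda$.

Let $\bar w=(|w_e|)_e$, so that $\|\bar w\|_2^2\le s/\kappa$. Then
$$T_\ell=\bar w^T(RKR\cdots)\bar w+\bar w^T(KRK\cdots)\bar w,$$
with $\ell-1$ factors in each product. This gives (4).

Let $K_0$ be obtained from $K$ by replacing its nonzero entries by ones. Then $\|K_0\|\le\omega-1$. The second sum equals $\mathbf 1^TR(K_0R)^{i-1}\mathbf 1$, and there are at most $\omega t$ edges. □

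Fix $r\ge1$. Define a polynomial matrix indexed by all vertices by
$$G(\zeta)_{zv}=\sum_{W:\,v\to z,\ |W|\le2r}\zeta^{|W|}w(W),$$
where a walk of length zero has weight $1$. Let $Z$ be the block of $G(1)$ indexed by columns on both sides. We show that its columns are close to $\ker A$, although $A$ may have arbitrarily small singular values.

**Lemma 8.** *Suppose any two vertices are joined by at most $M$ walks of length at most $2r+1$. Let $P$ be the orthogonal projection onto the row space of $A$. Then*
$$\|PZ\|_F\le384\,\kappa^{-3/2}\,r^2\sqrt{Ms\lambda^r},$$
*where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* *Step 1: an invertible family.* For $0\le\zeta\le1$ define
$$(H(\zeta)f)(v)=f(v)-\sum_{e=\{v,z\}}\frac{\zeta w_{z\to v}f(z)+\zeta^2w_e^2f(v)}{1+\zeta^2w_e^2}. \tag{5}$$
This is a diagonal matrix plus a skew-symmetric matrix. Its diagonal entry at $v$ is $1-\sum_{e\ni v}y_e$, where $y_e=\zeta^2w_e^2/(1+\zeta^2w_e^2)$. By (3),
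$$\pi_e-y_e=\frac{\pi_e(1-\pi_e)(1-\zeta^2)}{1-\pi_e+\zeta^2\pi_e}\ge\kappa(1-\zeta)\pi_e.$$
So the diagonal entries are at least $\kappa(1-\zeta)$ on rows and at least $\kappa$ on columns. It follows that
$$\|H(\zeta)^{-1}\|\le\frac1{\kappa(1-\zeta)}\qquad(0\le\zeta<1). \tag{6}$$
At $\zeta=1$ the diagonal vanishes on rows, and the row part of $H(1)f$ is $-A$ applied to the column part of $f$.

*Step 2: an approximate inverse.* We claim that for $0\le\zeta\le1$,
$$H(\zeta)G(\zeta)=I+E(\zeta),\qquad\|E(\zeta)\|_F\le\Delta:=2\sqrt{Ms\lambda^r/\kappa}. \tag{7}$$

Fix a vertex $o$. The walks from $o$ are the vertices of the universal covering tree, on which (5) also defines an operator. Put $f(W)=\zeta^{|W|}w(W)$. In the sum in (5), a child of $v$ contributes $0$ and the parent contributes $f(v)$. Hence $H(\zeta)f$ is the unit vector at the root.

Now set $f$ to zero beyond depth $2r$. This creates errors only at depths $2r$ and $2r+1$. At a vertex $v$ of depth $2r+1$, the error has modulus at most $|w(v)|$. At a vertex $v$ of depth $2r$, it is a linear combination of the original values at the children. The squares of the coefficients sum to at most $\sum_{e\ni v}y_e\le1$. So the total squared error is at most
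$$2\sum_{W\text{ from }o,\ |W|=2r+1}w(W)^2.$$

Summing over walks with the same endpoint commutes with (5), and multiplies the squared norm of the error by at most $M$. Summing over $o$ and using (4) proves (7).

*Step 3: passage to $\zeta=1$.* Markov's inequality for polynomials says that a polynomial $\psi$ of degree at most $2r$ satisfies $\max_{[0,1]}|\psi'|\le8r^2\max_{[0,1]}|\psi|$. With $I_0=[0,1-1/(16r^2)]$, it follows that $|\psi(1)|\le2\max_{I_0}|\psi|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $I_0$, of total variation at most $2$, with $\psi(1)=\int\psi\,d\mu$ for all such $\psi$.

Apply this entrywise to $G=H^{-1}+H^{-1}E$. With $\Lambda=32r^2/\kappa$, (6) and (7) give
$$G(1)=G'+G'',\qquad\|G'\|\le\Lambda,\qquad\|G''\|_F\le\Lambda\Delta. \tag{8}$$

*Step 4: the small singular values.* Let $Y$ be the block of $G(1)$ that maps row coordinates to column coordinates. Write $Y=Y'+Y''$ and $Z=Z'+Z''$ according to (8). The row part of (7) at $\zeta=1$ gives
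$$\|I+AY\|_F\le\Delta,\qquad\|AZ\|_F\le\Delta.$$

Let $\Pi$ project onto the left singular vectors of $A$ whose singular values are at most $1/(2\Lambda)$, including zero. Let $d$ be its rank. Then
$$\sqrt d=\|\Pi\|_F\le\|\Pi AY'\|_F+\|\Pi AY''\|_F+\Delta\le\tfrac12\sqrt d+\tfrac32\Delta,$$
so $\sqrt d\le3\Delta$.

Write $P=P_1+P_2$, where $P_1$ corresponds to the singular values above $1/(2\Lambda)$. Then $\|P_1Z\|_F\le2\Lambda\|AZ\|_F\le2\Lambda\Delta$. Since $P_2$ has rank at most $d$,
$$\|P_2Z\|_F\le\sqrt d\,\|Z'\|+\|Z''\|_F\le4\Lambda\Delta.$$
Thus $\|PZ\|_F\le6\Lambda\Delta$, which is the stated bound. □

## 3 The construction

In this section we determine the performance of the binary matrix of a regular pattern, and then compare it with all other matrices on that pattern.

**Definition 9.** Given integers $b>\omega\ge3$ and an $(\omega,b)$-regular pattern $\Gamma$ with $t$ columns, let $\Phi_\Gamma$ be the binary matrix with ones on the edges of $\Gamma$. Put
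$$p^*=\frac1{1-\alpha}=1+\frac{\log(\omega-1)}{\log(b-1)}.$$

Write $\|x\|_{(j)}$ for the sum of the $j$ largest absolute values of the entries of $x$.

**Theorem 10.** *Fix $b>\omega\ge3$ and $0<\alpha'<\alpha$. There is a constant $C$ such that, for almost every $(\omega,b)$-regular $\Gamma$, every $x\in\ker\Phi_\Gamma$ satisfies*
$$\|x\|_{(j)}\le C(j/t)^{\alpha'}\|x\|_1\qquad(1\le j\le t). \tag{9}$$
*Consequently, for fixed $p$ there is $c>0$ such that, for almost every $\Gamma$,*
$$\gamma_p(\Phi_\Gamma)\ge c\,t^{1-1/p}\quad\text{if }1<p<p^*,\qquad\quad\gamma_p(\Phi_\Gamma)\ge c\,t^{\alpha'}\quad\text{if }p^*\le p\le\infty.$$
*The same bounds hold simultaneously for all choices of signs on the nonzero entries.*

*Proof.* Choose $L$ with $\frac12(\omega-1)^L\ge D^{L\alpha'}$, and put $B=b^{2L+1}$. At most $B$ vertices and $B$ edges are reachable in $2L$ steps from a vertex. Apply Lemma 4(a) with $n=2B$, and call its constant $c_1$.

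Let $j\le c_1t/B$, and let $S$ index the $j$ largest entries of $x$. Apply Lemma 5 to the graph induced on the vertices within distance $2L$ of $S$. Call $i\in S$ *good* for a partial orientation if all edges reachable from $i$ in $2L$ steps are oriented. Each $i$ is good for at least half of the $2B+1$ orientations. So for some orientation the set $S_0$ of good columns satisfies
$$\|x_{S_0}\|_1\ge\tfrac12\|x\|_{(j)}.$$

Define $S_1,\dots,S_L$ successively. For each column $i\in S_\nu$, choose $\omega-1$ edges directed out of $i$. If such an edge ends at the row $u$, the other $b-1$ edges at $u$ are directed out of $u$. Let $S_{\nu+1}$ consist of their endpoints.

No vertex has two incoming edges, so these endpoints are all distinct and $|S_{\nu+1}|=D|S_\nu|$. The equation in row $u$ shows that $|x_i|$ is at most the sum of the absolute values on its other columns. Hence $\|x_{S_{\nu+1}}\|_1\ge(\omega-1)\|x_{S_\nu}\|_1$, and
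$$\|x\|_{(D^Lj)}\ge\tfrac12(\omega-1)^L\|x\|_{(j)}\ge D^{L\alpha'}\|x\|_{(j)}.$$
Iterating until the index exceeds $c_1t/B$ proves (9). For $j>c_1t/B$, (9) is immediate.

By (9), the $j$-th largest entry of $x$ has modulus at most $Ct^{-\alpha'}j^{\alpha'-1}\|x\|_1$. If $p\ge p^*$, the sequence $j^{\alpha'-1}$ lies in $\ell_p$, which gives the second bound. If $p<p^*$, use (9) with an exponent $\alpha'$ between $1-1/p$ and $\alpha$. The first $t$ terms then have $\ell_p$ norm $O(t^{1/p+\alpha'-1})$, which gives the first bound. The signs played no role. □

Next we allow arbitrary entries. The following inequality is deterministic and assumes nothing about the row weights.

**Theorem 11.** *For each $\kappa\in(0,1)$ there are $c,C>0$ with the following property. Let $\Phi$ be a real $s\times t$ matrix with at most $\omega$ nonzero entries per column, where $\omega\ge2$. Let $0<\beta\le1-\kappa$ and $s\le(1-\kappa)\beta t$, and define $\lambda$ by (3). Let $r\ge1$. Suppose that in the Tanner graph:*

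*(i) any two vertices are joined by at most $M$ walks of length at most $2r+1$;*

*(ii) the girth $g$ satisfies $g>2r$ or $M\beta^{(g-2)/2}\le c$.*

*Then*
$$\gamma_\infty(\Phi)\le C\Big(r\omega(\omega-1)^{r-1}+r^2\sqrt{Ms\lambda^r}\Big). \tag{10}$$

*Proof.* If a column is zero, then $\gamma_\infty=1$. Otherwise replace $\Phi$ by the submatrix of Lemma 6. This preserves the hypotheses and does not increase $s$. We continue to write $s\times t$ for its size, and put $A=U\Phi V$.

The orthogonal projection onto $\ker\Phi$ has trace at least $\kappa t$, so it has a diagonal entry at least $\kappa$. The corresponding column has $\ell_1$ norm at most $\sqrt t$. Thus
$$\gamma_\infty(\Phi)\le\sqrt t/\kappa. \tag{11}$$
Form $Z$ and $P$ from $A$. If $\|PZ\|_F>\sqrt{\kappa t}/8$, then (10) follows from (11) and Lemma 8. So assume $\|PZ\|_F\le\sqrt{\kappa t}/8$. Then $|(PZ)_{jj}|\le1/4$ for all but $\kappa t/4$ indices $j$.

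The number $Z_{jj}-1$ is a sum over closed walks of even length between $g$ and $2r$. It vanishes if $g>2r$. Otherwise (i), Cauchy–Schwarz and (4) give
$$\Big(\sum_j|Z_{jj}-1|^2\Big)^{1/2}\le\sum_{i\ge g/2}\sqrt{MT_{2i}}\le\frac{\sqrt{2Mt/\kappa}\;\beta^{(g-2)/4}}{1-\sqrt\beta}.$$
Since $1-\sqrt\beta\ge\kappa/2$, this is at most $\sqrt{\kappa t}/8$ when $c$ is small. In both cases $|Z_{jj}-1|\le1/4$ for all but $\kappa t/4$ indices.

Let $z_j\in\ker A$ be the $j$-th column of $Z-PZ$. Lemma 7 and Cauchy–Schwarz give
$$\frac1t\sum_j\|z_j\|_1\le1+r\omega(\omega-1)^{r-1}+\|PZ\|_F=:Q.$$
All but $\kappa t/4$ indices satisfy $\|z_j\|_1\le4Q/\kappa$.

At least $\kappa t$ indices have $V_{jj}=1$, so one of them avoids all three exceptional sets. For this $j$, put $x=Vz_j$. Then $\Phi x=0$ and $|x_j|\ge1/2$. Since the entries of $V$ are at most $1$, also $\|x\|_1\le4Q/\kappa$. Lemma 8 now gives (10). □

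**Theorem 12.** *Fix $b>\omega\ge3$ and $\varepsilon>0$. For almost every $(\omega,b)$-regular pattern, every real matrix $\Phi$ on it satisfies $\gamma_\infty(\Phi)\le t^{\alpha+\varepsilon}$.*

*Hence (2) holds for each fixed $1<p\le\infty$, and $\Phi_\Gamma$ attains its exponent. In particular, for fixed $C_0\ge1$, the largest order of $\ell_2/\ell_1$ recovery over all real matrices on the pattern and all decoders is $t^{2\alpha+o(1)}$. The binary matrix with $\ell_1$-minimization attains this exponent.*

*Proof.* Let $\delta=\min\{\varepsilon,1\}/2$. At $\beta=\omega/b$, formula (3) gives $\lambda=(\omega-1)/(b-1)$, so $D\lambda=D^{2\alpha}$. Choose $\beta\in(\omega/b,1)$ with $D\lambda\le D^{2\alpha+\delta}$. Then choose $\kappa>0$ with $\beta\le1-\kappa$ and $\omega/b<(1-\kappa)\beta$.

Apply Lemma 4 with $r=\lfloor(1-\delta)\log_Dt\rfloor$, and delete the $o(t)$ columns lying on cycles of length at most $h$. For every matrix on the remaining pattern, the Tanner graph has girth greater than $h$, and (i) holds with $M=(\log t)^{O(1)}$. Thus (ii) holds for large $t$, and Theorem 11 applies.

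We have $(\omega-1)^r\le t^\alpha$. Since $s\le t\le Dt^\delta D^r$, we also have
$$s\lambda^r\le Dt^\delta(D\lambda)^r\le Dt^{2\alpha+2\delta}.$$
So $\gamma_\infty(\Phi)\le t^{\alpha+\delta}(\log t)^{O(1)}\le t^{\alpha+\varepsilon}$. The remaining assertions follow from $\gamma_p\le\min\{\gamma_\infty,t^{1-1/p}\}$, Theorem 10 and Lemma 3. □

On almost every regular pattern, therefore, the binary matrix has bounded $\ell_p$-distortion for $p<p^*$. For $p>p^*$, every real matrix on the pattern has polynomially large $\ell_p$-distortion.

**Example 13.** Take three ones per column and six per row, so that $t=2s$. Then $\alpha=\log_{10}2$. For almost every such pattern, the best order of $\ell_2/\ell_1$ recovery is $t^{0.602\ldots+o(1)}$. The least $\ell_2$-distortion is $t^{0.198\ldots+o(1)}$, and $p^*=1.430\ldots$.

We now let the column weight grow.

**Theorem 14.** *Fix $\rho>1$. Let $t\ge\rho s$ and $2\le\omega\le s$, and choose $\omega$ positions in each column uniformly and independently. With probability tending to $1$ as $s\to\infty$, every real matrix on this pattern satisfies*
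$$\gamma_2(\Phi)\le Cs^{1/2-c/\log\omega},$$
*where $c,C>0$ depend only on $\rho$.*

*Proof.* Keep only $\lceil\rho s\rceil$ columns. Put $r=\lfloor c_0\log s/\log\omega\rfloor$, with $c_0=c_0(\rho)$ so small that $(2\rho\omega^2)^{3r}\le\sqrt s$. If $r=0$, then $s^{1/\log\omega}$ is bounded and the argument for (11) suffices.

Let $r\ge1$. A column contains two given rows with probability at most $(\omega/s)^2$. So the expected number of cycles of length $2i$ is at most $(2\rho\omega^2)^i$. The expected number of cycles of length at most $4r+2$ is therefore at most $2\sqrt s$. With probability tending to $1$, deleting $o(s)$ columns destroys them all.

Theorem 11 then applies with $M=1$, and with $\beta,\kappa$ depending only on $\rho$. Since $\omega^r\le s^{1/12}$, it gives
$$\gamma_2(\Phi)\le C_1\big(rs^{1/12}+r^2\beta^{r/2}\sqrt s\big)\le C_2\sqrt s\,e^{-c_1r}.$$
This is the stated bound. □

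Thus, at a fixed compression ratio, no choice of real entries on a random pattern of weight $s^{o(1)}$ gives bounded $\ell_2$-distortion. This answers the question of [8] negatively on almost all patterns, for bounded and for polylogarithmic weight.

Finally, we recall the matrices of Liu and Jie [6] in the case $h=h_1=h_2=0$, $i_1=d$, $i_2=d+1$ of their notation. Fix an $m$-dimensional subspace $W_0$ of $\mathbb F_q^{m+d}$. The rows are the complements of $W_0$. The columns are the $(d+1)$-dimensional subspaces that together with $W_0$ span the whole space, and incidence is inclusion. Then
$$s=q^{dm},\qquad t=q^{d(m-1)}\frac{q^m-1}{q-1},\qquad\omega=q^d.$$

**Theorem 15.** *Suppose a pattern has $t\ge4s$, at most $\omega$ positions per column with $\omega\ge2$, and no two columns sharing two rows. Then every real matrix on it satisfies*
$$\gamma_2(\Phi)^2\le C\big(\omega^2+\omega s^2/t\big),$$
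*with an absolute constant $C$. In particular, when $t\ge4s$, every real matrix on the Liu–Jie pattern above satisfies $\gamma_2(\Phi)^2\le2Cs\,q^{2d+1-m}$.*

*Proof.* Two vertices in the same class are joined by at most one walk of length at most $3$. A walk of length at most $3$ from a given column to a given row is determined by its first edge. So Theorem 11 applies with $r=1$, $M=\omega$, $\kappa=1/2$ and $\beta=2s/t$. Since $\lambda<\beta$, this gives the first bound.

Two distinct $(d+1)$-dimensional subspaces contain at most one common $d$-dimensional subspace, so the bound applies to the Liu–Jie pattern. There $\omega s/t\le q^{2d+1-m}$ and $\omega^2\le s\,q^{2d+1-m}$. □

For fixed $q$ and $d$ and growing $m$, the order of recovery on these patterns is therefore smaller than $s/\log(t/s)$ by a power of $s$, whatever real numbers replace the ones.
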